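# How Much History Does Causal-State Reconstruction Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence analysis of Causal-State Splitting Reconstruction (CSSR) assumes that every causal state is identified by some word of length at most $\Lambda$, and treats $\Lambda$ as an adequate history length. We determine the worst-case history length under this assumption, for stationary ergodic processes with finitely many causal states over a fixed alphabet of $k\ge2$ symbols. It is $(1+o(1))k^\Lambda$. Exact probabilities of words of length $o(k^\Lambda)$ cannot in general distinguish nearly maximal statistical complexity from complexity $o(\Lambda)$. For processes without forbidden words, the required length is still of order $k^\Lambda$, but its leading constant is strictly below one. It follows that CSSR is inconsistent on some such processes for an exponentially long range of history lengths above $\Lambda$. Finally, even under fixed lower bounds on transition probabilities and on the gaps between distinct next-symbol distributions, the worst-case amount of data that the best estimator needs to recover the architecture is $\exp(\Theta(k^\Lambda))$.

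**Keywords:** causal states, computational mechanics, hidden Markov models, identifiability, synchronization, lower bounds

## 1 Introduction

An algorithm that reconstructs hidden states from word counts must decide how long the counted words should be. For CSSR (Shalizi, Shalizi and Crutchfield, 2002), this choice is the history length $L_{\max}$. The algorithm counts words of length at most $L_{\max}+1$ and never consults the data again.

Its analysis assumes that each causal state contains a suffix of length at most $\Lambda$, and identifies $\Lambda$ as the least acceptable value of $L_{\max}$ (Section 4.4 there; see also Shalizi and Shalizi, 2004). This is the right history length for Markov chains of order $\Lambda$. For other processes, one might hope that a small multiple of $\Lambda$ would do.

We show that the right length is exponential in $\Lambda$. Let $W(k,\Lambda)$ be the shortest word length whose exact statistics determine the causal architecture among processes satisfying the assumption. Our main result is that, for fixed $k\ge2$,

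$$\bigl(1-O(\Lambda^{-1/3})\bigr)k^\Lambda\ \le\ W(k,\Lambda)\ \le\ k^\Lambda+2\Lambda .$$

The upper bound follows from a theorem of Wieczyński (2026a) by counting states. The lower bound is our contribution, and we know of no earlier one that is superlinear in $\Lambda$. It requires a machine that is extremal in two ways at once. Almost every word of length $\Lambda$ must identify a state of its own, and yet telling two particular states apart must take a walk through almost the whole machine.

Section 2 collects the background. Section 3 builds these machines, and shows that shorter words can leave the statistical complexity almost wholly undetermined. Section 4 treats processes without forbidden words. Section 5 draws the consequences for estimation from data. Section 6 compares the results with earlier work, and Section 7 lists open questions.

## 2 Machines, Synchronization, and Depth

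The alphabet is $\mathcal A=\{0,\dots,k-1\}$, and $\lambda$ is the empty word. Asymptotic statements refer to $\Lambda\to\infty$ with $k\ge2$ fixed. Implied constants may depend on $k$.

A *machine* is a finite, strongly connected directed graph whose edges carry symbols and positive transition probabilities. At most one edge with a given symbol leaves each state. We write $\delta(s,a)$ for the successor of $s$ on $a$, and $P_s(w)$ for the probability of emitting $w$ from $s$. The next-symbol distribution of a state is its *morph*. With stationary distribution $\pi$, the machine generates the stationary ergodic process
$$P(w)=\sum_s\pi(s)P_s(w).$$

Merging states with the same distribution of futures gives the process's *$\epsilon$-machine*, whose states are the causal states (Travers and Crutchfield, 2025). Its symbol-labeled graph, up to isomorphism, is the *architecture*. The entropy of its stationary distribution is the *statistical complexity* $C_\mu$.

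A word *synchronizes to* $s$ if it labels some path and every path it labels ends at $s$. This property survives the merging of states. Suppose two words synchronize both of two processes, and lead to the same causal state in one but not in the other. Then the two architectures differ.

**Definition 1.** The class $\mathcal C(k,\Lambda)$ consists of the processes generated by machines in which every state has a synchronizing word of length at most $\Lambda$. The subclass $\mathcal C_+(k,\Lambda)$ consists of those with no forbidden words. We let $W(k,\Lambda)$ be the least $L$ such that any two members of $\mathcal C(k,\Lambda)$ with the same distribution of length-$L$ words have the same architecture. We define $W_+(k,\Lambda)$ likewise for $\mathcal C_+(k,\Lambda)$.

A synchronizing word can be extended on the left to length exactly $\Lambda$. Hence such a machine has at most $k^\Lambda$ states, and $C_\mu\le\Lambda\log_2k$. In $\mathcal C_+(k,\Lambda)$ every state allows every symbol, since every extension of its synchronizing word is allowed.

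### 2.1 Three Basic Properties

Write $s\equiv_j s'$ when $s$ and $s'$ give the same distribution to words of length $j$. Then $s\equiv_{j+1}s'$ exactly when their morphs agree and $\delta(s,a)\equiv_j\delta(s',a)$ for every allowed $a$. The *depth* of an $\epsilon$-machine is the least $d$ for which $\equiv_d$ is equality.

The first proposition is a form of the classical arguments of Moore (1956) and Hopcroft and Karp (1971).

**Proposition 2.** *An $\epsilon$-machine of depth $d\ge1$ has two paths $p_0,\dots,p_{d-1}$ and $q_0,\dots,q_{d-1}$ with the same label, such that $p_t\ne q_t$ for all $t$ and one can choose distinct states $s_t\in\{p_t,q_t\}$. Its number of states exceeds $d$.*

*Proof.* Choose $p_0\equiv_{d-1}q_0$ with $p_0\not\equiv_dq_0$. The recursive description of $\equiv_j$ supplies successive symbols for which $p_t\equiv_{d-1-t}q_t$ and $p_t\not\equiv_{d-t}q_t$.

The $d$ edges $\{p_t,q_t\}$ form a forest. Indeed, suppose $t$ were the largest index on a cycle. All other edges of the cycle join $\equiv_{d-t}$-equivalent states, which would give $p_t\equiv_{d-t}q_t$. Now root the forest, and let $s_t$ be the endpoint of edge $t$ farther from its root. ∎

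The second proposition is essentially due to Wieczyński (2026a). We include the proof because Section 5 adapts it.

**Proposition 3.** *Let $M,M'$ be $\epsilon$-machines of processes in $\mathcal C(k,\Lambda)$, and let $M'$ have depth $d$. If the processes agree on words of length $2\Lambda+d+1$, they are equal. In particular, $W(k,\Lambda)\le k^\Lambda+2\Lambda$.*

*Proof.* Let $u$ synchronize $M$ to $s$, with $|u|\le\Lambda$. Some state of $M'$ allows $u$. Prefix $u$ by a synchronizing word of length at most $\Lambda$ for that state. The resulting word $g_s$ is allowed in $M'$, hence in $M$. It synchronizes $M$ to $s$ and $M'$ to some state $\phi(s)$.

Conditioning on $g_s$ gives $s\equiv_{d+1}\phi(s)$. Thus $\phi$ preserves morphs, and for every allowed $a$,
$$\delta'(\phi(s),a)\equiv_d\delta(s,a)\equiv_d\phi(\delta(s,a)).$$
The outer two states are therefore equal. So $\phi$ carries the stationary run of $M$ to that of $M'$, with the same output. Finally, $d\le k^\Lambda-1$ by Proposition 2. ∎

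The third proposition is how we make distinct processes look alike.

**Proposition 4.** *Let two machines $M,M'$ have the same states, morphs and stationary distribution. Suppose $\delta'(s,a)\equiv_d\delta(s,a)$ in $M$ for every allowed pair $(s,a)$. Then their processes agree on words of length $d+1$.*

*Proof.* By induction on $|w|\le d$,
$$P'_s(aw)=P_s(a)P'_{\delta'(s,a)}(w)=P_s(a)P_{\delta'(s,a)}(w)=P_s(aw).$$
Average over $s$. ∎

## 3 The Required History Length

**Theorem 5.** *For fixed $k\ge2$,*
$$\bigl(1-O(\Lambda^{-1/3})\bigr)k^\Lambda\le W(k,\Lambda)\le k^\Lambda+2\Lambda.$$

**Theorem 6.** *Fix $k\ge2$, and let $L=L(\Lambda)=o(k^\Lambda)$. For large $\Lambda$ there are two processes in $\mathcal C(k,\Lambda)$ with the same distribution of length-$L$ words, one with $C_\mu=(1-o(1))\Lambda\log_2k$ and the other with $C_\mu=o(\Lambda)$.*

Our machines spend most of their time repeating one word $Z$ while counting the repetitions. No factor of that periodic sequence reveals the count, so the counting states need synchronizing words from elsewhere.

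We cut $Z$ into segments $y$, and let the machine enter each copy of $y$ by emitting a private word $yu$ of length $\Lambda$. As it then emits $y$, its last $\Lambda$ symbols run through rotations of $yu$. These rotations will be the synchronizing words. We must arrange that they nearly exhaust $\mathcal A^\Lambda$, and that none labels a path with the wrong endpoint.

### 3.1 The Construction

Take $\Lambda$ large, and set
$$r=\lceil4\log_k\Lambda\rceil,\quad R=2r,\quad J=\lfloor\sqrt\Lambda\rfloor,\quad K=J+2R,\quad \ell=\lceil\tfrac56\log_k\Lambda\rceil.$$

**I. Segments.** A *segment* is a word of length $J$ not containing $0^r$. There are $b\ge(1-\Lambda^{-3})k^J$ segments. List them in cyclic lexicographic order as $y_1,\dots,y_b$, ending at $y_b=1^{J-2}01$. Put $Z=y_1\cdots y_b$. This word begins and ends with $1$, and $ZZZ\cdots$ does not contain $0^R$.

A *seam* is a segment $y_j$ followed by the first $R$ symbols of $y_{j+1}$, with indices taken cyclically. We use two facts about seams.

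- The first $J$ symbols of a seam determine it.
- Its last $R$ symbols leave at most two choices for its first $R$ symbols. This is because the length-$R$ prefixes of consecutive segments are equal, or are consecutive in the cyclic order of such prefixes.

**II. Tags.** A word $u$ of length $\Lambda-J$ is a *tag* for the segment $y$ if:

1. the first occurrence of $1^\ell$ in $u$ starts at a position $s$ divisible by $K$, with $2K\le s\le\Lambda/2$;
2. $yuy$ does not contain $0^R$;
3. $0^R1\,yuy\,0^R$ contains no seam.

**Lemma 7.** *Every segment has at least $m$ tags, for an integer $m=(1-O(\Lambda^{-1/3}))k^{\Lambda-J}/K$ not depending on the segment.*

*Proof.* Choose $u$ uniformly. Let $q_s$ be the probability that $1^\ell$ first starts at position $s$ in an infinite uniform sequence. Deleting the first symbol shows that $q_{s+1}\le q_s$. So condition 1 has probability at least
$$\frac1K\sum_{2K\le s\le\Lambda/2}q_s\ \ge\ \frac{1-2Kk^{-\ell}-(1-k^{-\ell})^{\lfloor\Lambda/(2\ell)\rfloor}}K=\frac{1-O(\Lambda^{-1/3})}K.$$

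An occurrence of $0^R$ in $yuy$ has at least $r$ of its zeros in $u$. Thus condition 2 fails with probability at most $2\Lambda k^{-r}$.

A seam neither begins nor ends with $0^r$. A seam violating condition 3 therefore extends at most $r$ places beyond either end of $yuy$. There are two cases for each placement.

- If it ends no later than $u$ does, its last $r$ symbols lie in $u$, since its length is $J+2r$. They are determined by its first $J$ symbols.
- If it ends later, its first $r$ symbols lie in $u$. Its last $R$ symbols leave at most two choices for them.

So condition 3 fails with probability at most $4\Lambda k^{-r}$. Conditions 2 and 3 together cost $O(\Lambda^{-3})$, which is absorbed in the error term. ∎

Fix $m$ tags for each segment. The resulting $bm$ words $yu$ are the *entry words*. Note that
$$m|Z|=mbJ=\bigl(1-O(\Lambda^{-1/3})\bigr)k^\Lambda,\qquad |Z|=k^{O(\sqrt\Lambda)}.\tag{1}$$

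**III. Assembly.** A *lap machine* has three parts.

- **Laps.** Lap $\nu$ is a path $(\nu,0),\dots,(\nu,|Z|)$ labeled $Z$. Its last state has a *continuation* edge, an *exit* edge, or both. A continuation edge is labeled $1$ and goes to a state $(\nu',1)$. An exit must be reachable from every lap.
- **The return path.** Every exit edge is labeled $0$ and goes to a state $e_1$. From there, edges labeled $0$ lead through $e_2,\dots,e_R$, and an edge labeled $1$ leads to the root of the tree.
- **The tree.** Its nodes are the proper prefixes of the entry words. The last edge of the entry word $y_ju$ goes to $(\nu,(j-1)J)$, the beginning of segment $y_j$ in some lap $\nu$. Every segment of every lap receives at least one entry word. The probabilities make all entry words equally likely.

The output is a succession of independent *excursions* from the root, each of the form
$$y_ju\;y_jy_{j+1}\cdots y_b\;Z^T\;0^R1,\qquad T\ge0.\tag{2}$$

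### 3.2 Synchronization

**Lemma 8.** *Every state of a lap machine has a synchronizing word of length at most $\Lambda$.*

*Proof.* By (2) and condition 2, every path labeled $0^R$ ends at $e_R$. So $0^R$ synchronizes to $e_R$, and $0^R1v$ synchronizes to the tree node $v$. This handles $e_R$ and the nodes of depth less than $\Lambda-R$.

Call a path of length $\Lambda$ *plain* if its label contains neither $0^R$ nor a seam. Any $2J+R$ consecutive symbols of $ZZZ\cdots$ contain a seam, so a plain path must use a tree edge. It cannot leave the tree and return, since that would emit $0^R$. It has at most $R$ edges before its first tree edge, all on the return path. It has fewer than $J+R$ edges after its last tree edge, since otherwise it would emit a seam or $0^R$.

Give each plain path an *offset* $i$. If it ends at a tree node, that node has depth $\Lambda+i$, with $i<0$. Otherwise it ends $i\ge0$ edges after its last tree edge. Then
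$$-R\le i<J+R.\tag{3}$$

We claim that the label determines $i$. Let $yu$ be the entry word being followed. If the path ends inside the tree, choose any entry word below its endpoint. In the coordinates of the label, $u$ starts at position $J-i+1\le K$, which may be nonpositive. Its first $1^\ell$ starts at position $s+J-i>K$, and lies wholly within the label because $s\le\Lambda/2$. Hence the first occurrence of $1^\ell$ that starts after position $K$ of the label starts at a position congruent to $J-i$ modulo $K$. The range (3) consists of $K$ consecutive integers, so the claim follows.

The label now determines the endpoint in each of the following cases.

- If $i\le0$, its last $\Lambda+i$ symbols give the route from the root.
- If $0<i\le J$, it is the rotation of $yu$ by $i$ places. This determines the entry word, after which the next $i$ edges are forced.
- If $i>J$ and it ends in $y_b0^{i-J}$, the path has taken an exit and ends at $e_{i-J}$.

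Plainness depends only on the label, so all these labels are synchronizing words.

It remains to see that every state not yet handled is the endpoint of such a path. The tree nodes of depth at least $\Lambda-R$, and the states $(\nu,0)$, are reached with $-R\le i\le0$. Every other lap state is reached with $0<i\le J$, through an entry word for its segment. The states $e_1,\dots,e_{R-1}$ are reached through an entry word for the last segment of a lap with an exit. The labels of these paths are factors of $0^{R-1}1yuy$ or of $y_buy_b0^{R-1}$. They are plain by conditions 2 and 3, since $y_b$ ends with $1$. ∎

### 3.3 Proof of Theorem 5

Let $M$ have $m$ laps in a row, with the only exit at the end and one entry word for each segment of each lap. Let $x_1$ and $x_2$ be the entry words for $(1,0)$ and $(2,0)$. Form the lap machine $M'$ by exchanging their destinations. By Lemma 8, both processes belong to $\mathcal C(k,\Lambda)$.

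The two redirected edges carry equal stationary flow, so the stationary distribution is unchanged. Both $(1,0)$ and $(2,0)$ begin by emitting $Z^{m-1}$ with certainty. By Proposition 4, the processes agree on words of length $(m-1)|Z|+1$.

The words $0^R1x_1Z$ and $0^R1x_2$ synchronize both machines. In $M$, each is followed by $Z^{m-1}0^R1$ and a fresh excursion, so they lead to the same causal state. In $M'$, they are followed by $Z^{m-2}0^R1$ and $Z^m0^R1$, respectively. The architectures therefore differ. Equation (1) gives the lower bound, and Proposition 3 gives the upper bound. ∎

### 3.4 Proof of Theorem 6

Put $j=\lceil L/|Z|\rceil+1$, so that $j=o(m)$ by (1). Let $M$ have two rows of laps, with one entry word per segment of each lap.

- Row A has $m-j$ laps and then exits.
- Row B has $j$ laps. Its last lap exits with probability $q$ and otherwise continues into itself.

Choose $q\in(0,1)$ so that an excursion entering the first lap of B has $\mathbb ET=(m-1)/2$ in (2).

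Form $M'$ by deleting the first $m-2j$ laps of A and sending their entry words to the corresponding segments of the first lap of B. Lemma 8 applies to both machines. In $M$, the affected excursions have $T$ uniform on $\{j,\dots,m-j-1\}$. So in both machines they have mean $\mathbb ET=(m-1)/2$, and always satisfy $T|Z|\ge L$.

The stationary probability of a length-$L$ word is the expected number of its occurrences that start in one excursion, divided by the expected excursion length. When $T|Z|\ge L$, inserting another copy of $Z$ at the start of $Z^T$ adds the $|Z|$ length-$L$ windows that start in one period of $ZZZ\cdots$. It changes no other window. Both expectations therefore depend on the affected values of $T$ only through their mean, and the two word distributions agree.

The expected excursion length is $\Theta(k^\Lambda)$. In $M$, the states $(\nu,t)$ of row A with $t\ge1$ carry stationary mass $1-o(1)$. Each is visited at most once per excursion, and so has mass $O(k^{-\Lambda})$. They are distinct causal states, because each has a different waiting time until $0^R$. Conditioning on this set of states gives $C_\mu\ge(1-o(1))\Lambda\log_2k$.

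In $M'$, an excursion spends only $O(j|Z|+\Lambda)=o(k^\Lambda)$ steps outside the looping lap. Hence
$$C_\mu\le1+\log_2(|Z|+1)+o(1)\Lambda\log_2k=o(\Lambda).\qquad∎$$

## 4 Processes Without Forbidden Words

Lap machines are mostly deterministic. Exponential history lengths persist when every symbol is always possible, but the constant changes.

In this section and the next, assume $\Lambda\ge2$ if $k\ge3$, and $\Lambda\ge6$ if $k=2$. Put
$$D=\begin{cases}(k-2)k^{\Lambda-1},&k\ge3,\\ 2^{\Lambda-3},&k=2.\end{cases}$$
In both cases $D\ge\Lambda+1$.

**Theorem 9.**
$$D<W_+(k,\Lambda)\le\frac{k^2}{k^2+k-1}\,k^\Lambda+3\Lambda+1.$$

### 4.1 The Lower Bound

The machine is a shift register that keeps a counter in its oldest symbol for as long as the output follows a fixed periodic sequence. Set
$$(j,g,H)=\begin{cases}(\Lambda-1,\ \Lambda,\ k-1),&k\ge3,\\(\Lambda-3,\ \Lambda-1,\ 2),&k=2,\end{cases}\qquad Q=k^j,$$
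so that $D=(H-1)Q$. Let $(z_t)$ be a de Bruijn sequence of period $Q$, in which each word of length $j$ occurs once per period (de Bruijn, 1946). Its factors of length $g$ are the *track words*.

**I. States.** The states are the words of length $\Lambda$ that contain no track word. For $t$ modulo $Q$, let $F_t$ be the set of states ending in $z_{t-g+2}\cdots z_t$. These sets are disjoint. Each has $H$ members, which differ only in their first symbol.

- For $k\ge3$, the first symbol is anything except $z_{t-j}$.
- For $k=2$, the second symbol must differ from $z_{t-j-1}$. The first is then free, since $j$ consecutive symbols determine a position in $z$.

Number the members of these sets as $c_0,\dots,c_{HQ-1}$, with $c_t\in F_t$.

**II. Transitions.** On the symbol $z_{t+1}$, the state $c_t$ goes to $c_{t+1}$, except that $c_{HQ-1}$ goes to $c_{(H-1)Q}$. These are the *track transitions*. They occur exactly when the new symbol would complete a track word. Every other transition is *ordinary*: it appends the new symbol and drops the oldest.

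Every state $w$, read as a word, synchronizes to itself. Indeed, after $i$ symbols of $w$ have been read from any state, the register ends in those $i$ symbols. For $i<g$, this holds because both kinds of transition retain the newest $g-1$ symbols. For $i\ge g$, the transition is ordinary, because $w$ contains no track word. In particular, the graph is strongly connected.

Form a second graph by exchanging $c_0$ and $c_Q$ as destinations of ordinary transitions. These two states have the same ordinary successors. Swapping their names therefore identifies the second graph with our construction under a different numbering of $F_0$. So each of its states also has a synchronizing word of length $\Lambda$. The word $c_0$ now leads to the state $c_Q$, and conversely.

**III. Probabilities.** Begin with uniform morphs, and let $\pi$ be the stationary distribution of the first graph.

We claim that a state $c\in F_0$ is entered by an ordinary transition exactly when the last $\Lambda$ outputs spell $c$. One direction was proved above. For the other, the register always agrees with the last $g-1$ outputs, and each consecutive ordinary transition extends this agreement by one symbol. This suffices when $k\ge3$. When $k=2$, the preceding state ends in a word of length $g-1$ that is not a factor of $z$. That state was therefore also entered by an ordinary transition, which again suffices.

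The ordinary flows into $c_0$ and $c_Q$ thus both equal $k^{-\Lambda}$. Hence $\pi$ is stationary for the second graph too.

There are two symbols $a,a'$, each of which sends all of $F_{Q-1}$ to a single state, in either graph. For $k\ge3$, take two symbols other than $z_0$. For $k=2$ take both symbols, noting that both track transitions from $F_{Q-1}$ go to $c_Q$.

Put $\rho=\pi(c_{HQ-1})/\pi(F_{Q-1})$. At each $s\in F_{Q-1}$, change the probabilities of $a$ and $a'$ to $1/k+\theta_s$ and $1/k-\theta_s$, where
$$\theta_s=\frac{\mathbf 1\{s=c_{HQ-1}\}-\rho}{2k}.$$
Since $\sum_{s\in F_{Q-1}}\pi(s)\theta_s=0$, the distribution $\pi$ remains stationary for both graphs. Call the resulting machines $M,M'$ the *register pair*.

All their transition probabilities lie in $[1/(2k),3/(2k)]$. Every state has mass at least $k^{-\Lambda}$, and $\pi(F_{Q-1})=k^{1-g}$. Hence $\rho$ and $1-\rho$ are at least $k^{-2}$. There are three morphs, and any two differ by at least $1/(2k^3)$ on the symbol $a$.

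**IV. Comparison.** For $t<D-1$, the states $c_t$ and $c_{t+Q}$ have the same morph. The symbol $z_{t+1}$ sends them to $c_{t+1}$ and $c_{t+1+Q}$, and any other symbol merges them. So $c_0\equiv_{D-1}c_Q$, and the processes agree on words of length $D$ by Proposition 4.

In $M$, the synchronizing words $c_0z_1\cdots z_Q$ and $c_Q$ both lead to $c_Q$. In $M'$, they lead to some $c_{iQ}$ with $i\ge1$ and to $c_0$, respectively. These are different causal states: along $z$, the first reaches $c_{HQ-1}$ while the second is at a state with another morph. So the architectures differ, and $W_+(k,\Lambda)>D$. ∎

### 4.2 Example: Six States

Take $k=3$, $\Lambda=2$ and $z=\cdots012012\cdots$. The table gives $M$, with track transitions in bold.

| State | On 0 | On 1 | On 2 | Morph $\times162$ | $81\pi$ |
|---|---|---|---|---|---|
| $c_0=00$ | 00 | **11** | 02 | 54, 54, 54 | 9 |
| $c_1=11$ | 10 | 11 | **02** | 54, 54, 54 | 12 |
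| $c_2=02$ | **10** | 21 | 22 | 54, 40, 68 | 13 |
| $c_3=10$ | 00 | **21** | 02 | 54, 54, 54 | 18 |
| $c_4=21$ | 10 | 11 | **22** | 54, 54, 54 | 15 |
| $c_5=22$ | **10** | 21 | 22 | 54, 67, 41 | 14 |

To obtain $M'$, exchange the non-bold entries 00 and 10 in the column for symbol 0. The two processes agree on all words of length three, which is everything CSSR examines when $L_{\max}=\Lambda$. After the history $0012$, however, the probability of a $1$ is $40/162$ under $M$ and $67/162$ under $M'$.

### 4.3 The Upper Bound

Consider an $\epsilon$-machine of a process in $\mathcal C_+(k,\Lambda)$, with $n$ states and depth $d$. By Proposition 3, it is enough to prove
$$d-\Lambda\le\frac{k^2}{k^2+k-1}k^\Lambda.\tag{4}$$
We may assume $d>\Lambda$.

Choose a set $G\subseteq\mathcal A^\Lambda$ containing one synchronizing word for each state. Every symbol is allowed everywhere, so we may drive the graph with independent uniform symbols. Let $\pi_0$ be the resulting stationary distribution. Each state has $\pi_0(s)\ge k^{-\Lambda}$.

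For $|y|\le\Lambda$, let $I(y)$ be the set of endpoints of paths labeled $y$, and put
$$h(y)=k^{|y|}\pi_0(I(y)).$$
Then $h(\lambda)=1$. Also $h(ya)\ge h(y)$, because $a$ maps $I(y)$ into $I(ya)$.

Take the two paths of Proposition 2. Their common label has $d-\Lambda$ windows of length $\Lambda$. None is synchronizing, so none belongs to $G$. Let $f(y)$ count the windows beginning with $y$, with multiplicity. The states $s_t$ at the ends of these occurrences of $y$ are distinct members of $I(y)$. Therefore
$$\alpha(y):=k^{|y|-\Lambda}f(y)\le h(y).\tag{5}$$

Let $w$ be a uniformly chosen extension of $y$ to length $\Lambda$, and define
$$\beta(y)=\Pr(w\notin G),\qquad V(y)=\mathbb E\bigl[h(w)\mathbf 1\{w\in G\}\bigr].$$
For $|y|<\Lambda$, each of $\alpha,\beta,V$ at $y$ is the average of its values at the $k$ words $ya$. Moreover, $V(\lambda)=\sum_s\pi_0(s)=1$.

We claim that whenever $\alpha(y)/k\le\eta\le h(y)$,
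$$V(y)\ge\eta\bigl(1-k\beta(y)\bigr)+(1-1/k)\alpha(y).\tag{6}$$
The proof is by downward induction on $|y|$.

Suppose first that $k\beta(y)\ge1$. Monotonicity of $h$ and (5) give, at $y$,
$$V\ge\alpha(1-\beta)=\frac\alpha k(1-k\beta)+(1-1/k)\alpha.$$
This implies (6), since $\eta\ge\alpha/k$ and $1-k\beta\le0$.

Suppose instead that $k\beta(y)<1$. It is enough to treat $\eta=h(y)$. If $|y|=\Lambda$, then $y\in G$ and $\alpha(y)=0$, so (6) is an equality. Otherwise, every symbol $a$ satisfies
$$\alpha(ya)/k\le\alpha(y)\le h(y)\le h(ya).$$
Apply (6) at each $ya$ with $\eta=h(y)$, and average. This proves the claim.

At $y=\lambda$ and $\eta=1$, inequality (6) reads $(1-1/k)\alpha\le k\beta$. Here $\alpha=(d-\Lambda)k^{-\Lambda}$ and $\beta=1-nk^{-\Lambda}\le1-\alpha$. Rearranging gives (4), and completes the proof of Theorem 9. ∎

## 5 Reliability and Data Requirements

### 5.1 Inconsistency of Count-Based Reconstruction

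Equal word probabilities do not by themselves exclude consistent estimation from word counts, since the fluctuations of the counts might carry further information. We rule this out for the register pair.

**Theorem 10.** *Consider an estimator that sees a sample of length $N$ only through its counts of words of length at most $D$. Its probability of returning the wrong architecture cannot tend to zero on both members of the register pair. In particular, for every $L_{\max}<D$ and any choice of significance levels, CSSR is inconsistent on at least one of them.*

*Proof.* Fix a word $w$ of length $D$ that synchronizes both machines. Cut the output after each occurrence of $w$. Under either machine, the pieces between cuts are independent and identically distributed, and their lengths have exponential tails.

Let $\xi$ be the vector counting the length-$D$ words that end within a piece. Its support is the same under both machines, since no word is forbidden. Its mean is also the same, since the coordinate for the word $v$ has mean $P(v)/P(w)$.

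Let $S_i$ and $S_i'$ be the sums of $i$ such vectors under the two machines. Let $\Gamma$ be the lattice generated by differences of support points, and let $e$ be its rank. The lattice local limit theorem (Bhattacharya and Rao, 1976, Section 22) says that
$$i^{e/2}\Pr(S_i=x)-\operatorname{covol}(\Gamma)\,\gamma\!\left(\frac{x-i\,\mathbb E\xi}{\sqrt i}\right)\longrightarrow0,$$
uniformly on the coset of $\Gamma$ that supports $S_i$. Here $\gamma$ is the centered Gaussian density on the span of $\Gamma$ with the covariance of $\xi$. The same holds for $S_i'$, with the same coset and center. Two such Gaussian densities overlap, so there is $c>0$ such that, for all large $i$,
$$\sum_x\min\{\Pr(S_i=x),\Pr(S_i'=x)\}\ge c.\tag{7}$$

Write $|x|$ for the sum of the coordinates of $x$, and suppose $|x|=N-D$. Consider the event that the sample consists of $w$ followed by exactly $i$ pieces with sum $x$. It has probability $P(w)\Pr(S_i=x)$ under $M$, and it determines all the counts the estimator sees. The sum $\mathcal E_N$ of the two error probabilities therefore satisfies
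$$\mathcal E_N\ge P(w)\sum_i\sum_{|x|=N-D}\min\{\Pr(S_i=x),\Pr(S_i'=x)\}.$$

Sum this over $N\le N_0$. By the law of large numbers, $\Pr(|S_i|>N_0-D)\to0$ uniformly for $i\le P(w)N_0/2$. Together with (7), this gives $\sum_{N\le N_0}\mathcal E_N\ge c'N_0$ for some $c'>0$ and all large $N_0$. Hence $\mathcal E_N$ does not tend to zero. ∎

### 5.2 The Amount of Data

Now let the estimator use the whole sample, with unlimited computation. Call a process in $\mathcal C_+(k,\Lambda)$ *regular* if all its transition probabilities are at least $p=1/(2k)$, and any two unequal morphs differ by at least $\tau=1/(2k^3)$ on some symbol.

For a regular process, $\exp(O(\Lambda))$ observations suffice to estimate every morph accurately from its synchronizing word. The architecture takes far more.

**Theorem 11.** *Let $N^*$ be the least sample length at which some estimator recovers the architecture of every regular process in $\mathcal C_+(k,\Lambda)$ with probability at least $2/3$. For fixed $k$,*
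$$\tfrac13(2k/3)^{D-1}\le N^*\le\exp(O(k^\Lambda)).$$
*Thus $N^*=\exp(\Theta(k^\Lambda))$.*

For $k=\Lambda=4$, the machines behind the lower bound have 192 states, and the bound exceeds $10^{53}$.

*Proof of the lower bound.* Both members of the register pair are regular. Start them in the same state, drawn from $\pi$, and let them emit the same symbols for as long as their morphs agree.

Their states are then either equal or form a pair $\{c_t,c_{t+Q}\}$. An ordinary transition leaves them equal or puts them at $\{c_0,c_Q\}$. A track transition preserves equality or increases $t$ by one. Their morphs can first differ at $t=D-1$, immediately after an occurrence of $z_1\cdots z_{D-1}$.

At any given position, that word has probability at most $(3/(2k))^{D-1}$. The two sample distributions are therefore within total variation distance $N(3/(2k))^{D-1}$. Success probability $2/3$ on both requires this distance to be at least $1/3$.

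*Proof of the upper bound.* Put $L=k^\Lambda+2\Lambda$. From any state, a fixed synchronizing word of length $\Lambda$ is emitted with probability at least $p^\Lambda$. So after $t$ steps the state distribution is within total variation distance $(1-p^\Lambda)^{\lfloor t/\Lambda\rfloor}$ of stationarity. Summing covariances, the empirical frequency of a word of length at most $L+1$ has variance $O((L+\Lambda p^{-\Lambda})/N)$ when $N\ge2L+2$.

By Chebyshev's inequality and a union bound, some $N=\exp(O(k^\Lambda))$ makes all these frequencies accurate to within $\tau p^{L+1}/20$, with probability at least $2/3$. On that event, every empirical estimate of $P(a\mid w)$ with $|w|\le L$ is accurate to within $\tau/5$.

Return the $\epsilon$-machine $M'$ of any regular process whose conditional probabilities are within $\tau/5$ of these estimates. The true machine $M$ is one candidate. Consider two words of length at most $L$ that synchronize both machines. If they give equal morphs in one machine, their morphs in the other differ by at most $4\tau/5$, and so are equal as well.

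Define $g_s$ and $\phi$ as in Proposition 3. The words $g_sav$ and $g_{\delta(s,a)}v$ give the same morph in $M$. They therefore do so in $M'$ whenever $|v|\le k^\Lambda-2$. Since $M'$ has depth at most $k^\Lambda-1$, it follows that $\delta'(\phi(s),a)=\phi(\delta(s,a))$.

By strong connectivity, $\phi$ is onto. Exchanging the roles of the machines shows that they have equally many states. So $\phi$ is an isomorphism of architectures. ∎

### 5.3 Choosing the History Length

The difficulty in the original convergence argument lies in its treatment of determinization (Shalizi, Shalizi and Crutchfield, 2002, Section 4.2). That argument observes that histories in different causal states have a common continuation after which their morphs differ, and concludes that determinization will separate them. But morphs have been estimated only for suffixes of length at most $L_{\max}$, and the continuation may have length nearly $k^\Lambda$.

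Theorem 10 shows that a consistency guarantee stated only in terms of $k$ and $\Lambda$ must take $L_{\max}=\Omega(k^\Lambda)$. The term $k^{2L_{\max}+1}$ in CSSR's running-time bound is then doubly exponential in $\Lambda$. Our results do not decide whether CSSR itself becomes consistent once $L_{\max}$ is large enough for the particular process.

## 6 Comparison with Earlier Results

### 6.1 Bounds from Synchronization

The closest work is that of Wieczyński (2026a). He proves that words of length $a+b+d+1$ distinguish two $\epsilon$-machines with synchronization lengths $a,b$ and depth at most $d$. He also notes that the depth is less than the number of states, which is at most exponential in the synchronization length. His lower bound, for finite-order Markov processes, is linear in the order, and for those processes he shows that bounds by state count can be exponentially pessimistic.

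Theorem 5 shows that over the whole class, the bound by state count is asymptotically exact. Theorem 9 improves it by a constant factor when no word is forbidden.

Wieczyński (2026b) makes the identification theorem stable under perturbation and obtains consistent estimators, given a bound on the depth. The upper bound in Theorem 11 is an argument of the same kind. Our lower bound shows what it costs to know only $\Lambda$.

### 6.2 Hidden Markov Models

Two inequivalent hidden Markov models with $n$ and $n'$ states differ on a word of length at most $n+n'-1$ (Paz, 1971). For generic parameters, words of length $O(\log_kn)$ suffice to recover a model (Huang, Ge, Kakade and Dahleh, 2016). Counters that need words of length proportional to $n$ are familiar. What is new in Section 3 is that length $(1-o(1))n$ is needed although every state has a synchronizing word of length $\log_kn+o(1)$, essentially the least that counting permits.

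Sharan, Kakade, Liang and Valiant (2018) show that a history of length $(\log n)/\varepsilon$ gives average excess log-loss at most $\varepsilon$. On $\mathcal C(k,\Lambda)$, prediction to a fixed accuracy therefore needs only $O(\Lambda)$ symbols of history. Theorem 6 shows that approximating statistical complexity can need exponentially more.

Henter and Kleijn (2013) exhibit a different failure of CSSR, in which noise creates infinitely many causal states. Our examples satisfy all three of the algorithm's stated assumptions.

### 6.3 Sources of the Methods

Covering words by their rotations is standard in the study of de Bruijn graphs (for example, Mykkeltveit, 1972). Locating a position by a reserved pattern is the idea behind prefix-synchronized codes (Gilbert, 1960). Reducing the position of a rare pattern modulo $K$ is the usual construction of a Rokhlin tower. Inequality (6) is in the spirit of the reverse maximal inequality of Stein (1969). The lower bound in Theorem 11 uses Le Cam's two-point method.

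## 7 Conclusion

### 7.1 Future Directions

We have not found the exact constant for processes without forbidden words. For $k\ge3$, Theorem 9 places it between $1-2/k$ and $k^2/(k^2+k-1)$. For binary processes it lies between $1/8$ and $4/5$. We also make no claim that the error term in Theorem 5 is optimal.

The pair in Section 3.3 and the register pair both rely on many causal states sharing a morph. It would be useful to have conditions, weaker than distinctness of all morphs, that hold in applications and keep the depth comparable to $\Lambda$.

### 7.2 Summary

When every causal state has a synchronizing word of length at most $\Lambda$, the worst-case word length needed to determine the architecture is asymptotic to $k^\Lambda$. Words of length $o(k^\Lambda)$ can miss nearly all of the statistical complexity. Excluding forbidden words improves only the constant, and even regular processes can require doubly exponential amounts of data.
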